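\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}

\begin{document}

\title{\bf Paired OPORP: Sums + Differences for\\ Unbiased and Optimal Cosine Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent OPORP \citep{li2023oporp} is a count-sketch with $k$ bins of equal length, followed by normalization. For unit vectors $u,v\in\mathbb{R}^D$ with cosine $\rho$, and random signs, its main theorem states that the sketched cosine has variance
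\[
p\left[(1-\rho^2)^2-2A\right]+O(p/k),\qquad p=\frac{D-k}{D-1}\frac1k,
\]
where $A\ge0$ depends on the data. We show that this formula needs an assumption on the data, and that a small change to the sketch beats the formula without any assumption.

\vspace{0.1in}

\noindent \textbf{Paired OPORP} matches the coordinates at random and sketches the pairwise sums and differences separately, with $k/2$ bins each. It also stores one norm. Each half of the sketch chooses a control variate weight for the other half. The resulting estimator $\tilde\rho$ is \textbf{exactly unbiased}, and for every pair of unit vectors
\[
\Var(\tilde\rho)\le p\,\min\left\{(1-\rho^2)^2-2A,\ \frac{(1-\rho^2)^2}{1+\rho^2}\right\}+C(1-\rho)^2p^2,
\]
where $C$ is an absolute constant. Three further results complete the analysis:
\begin{itemize}
\item The term $p(1-\rho^2)^2/(1+\rho^2)$ is \textbf{minimax optimal} up to a factor $1+O(1/k)$, on every compact interval of cosines in $(-1,1)$. The comparison is with all linear sketches with known norms and all estimators, biased or not.
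\item We determine the variance of the original normalized estimator for all data, with a uniform error $O(p^2)$. It can be $p(1+\rho^2)$ to first order where the earlier formula gives $p(1-\rho^2)^2$.
\item Changing the sketch is necessary. No estimator computed from a single OPORP sketch has mean squared error $p(1-\rho^2)^2+o(p)$ or less for all data.
\end{itemize}
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Let $u,v\in\mathbb{R}^D$ be two data vectors, scaled to unit $l_2$ norm. We wish to estimate their cosine, or equivalently their squared distance,
\[
\rho=\sum_{i=1}^Du_iv_i,\qquad d=\|u-v\|^2=2(1-\rho),
\]
from about $k$ numbers per vector. In retrieval with learned embeddings, the vectors are dense and $k$ may be a sizable fraction of $D$. With word counts, $D$ is huge and a few coordinates may carry most of the norm. In both cases the pairs of interest have $\rho$ near 1, and the constant in the variance determines the storage. In this paper we find the best possible constant for linear sketches and attain it with two nonzero entries per column.

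Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and Frobenius for matrices. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line.

\subsection{Count-Sketch and OPORP}\label{sec:oporp}

A \emph{binning matrix} $S\in\mathbb{R}^{k\times D}$ has entries $S_{ji}=r_i1\{h(i)=j\}$. The $r_i$ are independent uniform signs, and the bin map $h:[D]\to[k]$ is independent of them. In the variable-length scheme of count-sketch and feature hashing \citep{charikar2004,weinberger2009}, the $h(i)$ are independent and uniform. In the fixed-length scheme of OPORP, $k$ divides $D$ and a uniformly random permutation of $[D]$ is cut into bins of length $b=D/k$. Two given coordinates collide with probability
\[
p=\frac{b-1}{D-1}=\frac{D-k}{D-1}\frac1k\quad\text{(fixed-length)},\qquad p=\frac1k\quad\text{(variable-length)}.
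\]
With $x=Su$ and $y=Sv$, the normalized estimator is $\hat\rho=\langle x,y\rangle/(\|x\|\|y\|)$. We take a cosine to be 0 if one of the vectors vanishes. For random signs, the choice they recommend, Theorem~4 of \citet{li2023oporp} reads
\begin{align}\label{eq:LL}
\Var(\hat\rho)=p\left[(1-\rho^2)^2-2A\right]+O(p/k),\qquad A=\sum_{i=1}^D\Big(u_iv_i-\frac\rho2(u_i^2+v_i^2)\Big)^2 .
\end{align}
The derivation linearizes $\hat\rho$. However, a collision of two large coordinates has probability $p$ and moves $\hat\rho$ by a constant, so the discarded terms can be as large as the leading one. A related expansion by \citet{tripp2026}, for Tanimoto similarity of binary-encoded data, has a remainder of order $k^{-3/2}+1/(nk)$, where $n$ is the size of the joint support. This remainder is also of leading order for small $n$.

\subsection{Known Norms: Maximum Likelihood and Control Variates}

For Gaussian random projections, \citet{li2006improving} showed that maximum likelihood with known norms has asymptotic variance $g(\rho)/k$, where
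\[
g(\rho)=\frac{(1-\rho^2)^2}{1+\rho^2}.
\]
\citet{verma2022} developed maximum likelihood and control variate estimators for feature hashing, and \citet{kang2026} proved that the two approaches have the same asymptotic variance in suitable exponential families. These are the closest earlier works, and the function $g$ comes from this literature. The likelihood calculations use a Gaussian model for the sketch. The control variate calculations use a weight that depends on the unknown $\rho$; as \citet{kang2026} point out, they cease to apply when the weight is estimated. Proposition~\ref{prop:one} shows that no estimator can close this gap for all data on a single count-sketch.

The factor $\frac{D-k}{D-1}$ also arises for structured orthogonal projections \citep{choromanski2017}, and \citet{skorski2021} gave lower bounds on the variance of the length distortion of a random embedding. \citet{larsen2021} showed that the median of three count-sketches has mean squared error (MSE) $O(\min\{1/k,\|u\|_1^2\|v\|_1^2/k^2\})$. That bound is better than ours for very sparse vectors, but it has neither the sharp constant nor the decay as $\rho\to1$.

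\subsection{Paired OPORP versus OPORP}

Our main result is Theorem~\ref{thm:main}. It gives an unbiased estimator whose leading variance term is, for every pair $u,v$, at most that of \eqref{eq:LL} and at most $p\,g(\rho)$. For data with small coordinates, $A$ is negligible and the gain over OPORP is the factor $1+\rho^2$, which approaches 2 for near neighbors. Theorem~\ref{thm:lower} is the matching lower bound. Theorem~\ref{thm:norm} replaces \eqref{eq:LL} by a formula for $\hat\rho$ that is valid for all data.

We use several known ideas. Splitting a sample to remove the bias of an estimated control variate weight is classical \citep{avramidis1993}. Our weight solves a sketched least squares problem, as in \citet{sarlos2006}. The lower bound adapts the integration by parts behind the van Trees inequality \citep{gill1995}; see \citet{bartan2022} for uses of that inequality in sketched regression.

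\section{The Proposed Algorithm of Paired OPORP}

Let $k$ be even. For fixed-length bins, assume $D=bk$ with an integer $b\ge2$, padding with zeros if needed. Write $\clip(t;c)=\min\{\max\{t,0\},c\}$.

\subsection{The Procedure of Paired OPORP}

The following steps use the same randomness for all data vectors.
\begin{itemize}
\item Apply random signs and a random permutation to $u$, obtaining $\bar u$.
\item Form the sums and the differences, as in one stage of a Walsh--Hadamard transform:
\[
(H_1u)_i=\bar u_{2i-1}+\bar u_{2i},\qquad (H_2u)_i=\bar u_{2i-1}-\bar u_{2i},\qquad i=1,\dots,D/2 .
\]
\item Draw two independent fixed-length binning matrices $S_1,S_2$, each with $k/2$ bins and $D/2$ columns.
\item Store $x^{(l)}=S_lH_lu$ for $l=1,2$, and the number $\|H_1u\|^2$. Since $H_1^\top H_1+H_2^\top H_2=2I$, this also gives $\|H_2u\|^2=2-\|H_1u\|^2$.
\end{itemize}
In the variable-length version, $H_1=H_2=I$, and $S_1,S_2$ are independent variable-length binning matrices with $k/2$ bins and $D$ columns. No extra number is stored.

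Let $y^{(l)}=S_lH_lv$. From each half we compute
\[
\hat d_l=\|x^{(l)}-y^{(l)}\|^2,\qquad n_l=\|x^{(l)}\|^2+\|y^{(l)}\|^2-\|H_lu\|^2-\|H_lv\|^2,
\]
and a weight $\hat w_l$, defined in \eqref{eq:what} below. The estimator exchanges the two weights:
\begin{align}\label{eq:est}
\tilde\rho=1-\frac14\left[(\hat d_1-\hat w_2n_1)+(\hat d_2-\hat w_1n_2)\right].
\end{align}
For data that are not normalized, multiplying by the two original norms gives an estimator of the inner product.

\subsection{The Choice of $w$}

For a symmetric matrix $B$, let $B^\circ$ be $B$ with its diagonal set to zero. Put $\delta_{ij}=1\{h(i)=h(j)\}$. For a binning matrix $S$, we have $\tr(SBS^\top)-\tr B=2\sum_{i<j}B_{ij}\delta_{ij}r_ir_j$. The products $r_ir_j$ are centered and orthonormal, so
\begin{align}\label{eq:trace}
E\tr(SBS^\top)=\tr B,\qquad \Var\big(\tr(SBS^\top)\big)=2p\|B^\circ\|^2 .
\end{align}
Define
\[
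P=(u-v)(u-v)^\top,\qquad N=uu^\top+vv^\top,\qquad R(w)=P^\circ-wN^\circ .
\]
By \eqref{eq:trace}, for one sketch and a fixed weight $w$, the estimator $1-\frac12[\|x-y\|^2-w(\|x\|^2+\|y\|^2-2)]$ is unbiased with variance $pV(w)$, where $V(w)=\frac12\|R(w)\|^2$. The matrix $P-wN$ acts as $-w(1+\rho)$ on $u+v$ and as $(2-w)(1-\rho)$ on $u-v$. Hence
\[
V(w)=\frac12\left[w^2(1+\rho)^2+(2-w)^2(1-\rho)^2\right]-\frac12\sum_{i=1}^D\left((u_i-v_i)^2-w(u_i^2+v_i^2)\right)^2 .
\]
In particular,
\begin{align}\label{eq:twoweights}
V(1-\rho)=(1-\rho^2)^2-2A,\qquad V\Big(\frac{(1-\rho)^2}{1+\rho^2}\Big)\le g(\rho).
\end{align}
Both weights lie in $[0,d]$. Our target is the best weight in this interval:
\begin{align}\label{eq:Vstar}
V_*=\min_{0\le w\le d}V(w)\le\min\left\{(1-\rho^2)^2-2A,\ g(\rho)\right\}.
\end{align}

The minimizer depends on fourth moments of the data as well as on $\rho$. We estimate it by solving the same least squares problem on the sketches. For vectors $z,z'$, write
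\[
[z,z']=\big\langle(zz^\top)^\circ,(z'z'^\top)^\circ\big\rangle=\langle z,z'\rangle^2-\sum_jz_j^2z_j'^2 .
\]
With $x=x^{(l)}$, $y=y^{(l)}$ and the convention $0/0=0$, set
\begin{align}\label{eq:what}
\hat w_l=\clip\left(\frac{[x-y,x]+[x-y,y]}{[x,x]+2[x,y]+[y,y]};\ 2\hat d_l\right).
\end{align}
Thus $\hat w_l$ minimizes $\|(TR(w)T^\top)^\circ\|$ over $0\le w\le2\hat d_l$, where $T=S_lH_l$.

\subsection{Comparison of Costs}

As with OPORP, encoding takes time linear in $k$ plus the number of nonzero coordinates, and estimation takes time $O(k)$. Each coordinate now updates two bins. The storage is $k+1$ numbers, and replacing $k$ by $k+1$ in the formula for $p$ changes $p$ by only $O(p^2)$. Unlike $\hat\rho$, the new estimator uses norms of the data and is not computed as an inner product of sketches. It may also leave $[-1,1]$. Clipping it cannot increase the MSE but may introduce bias.

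\section{Theoretical Analysis of OPORP and Paired OPORP}

We start with two lemmas that hold for both binning schemes. For a pair $e=\{i,j\}$ of distinct coordinates, write $\delta_e=\delta_{ij}$ and $r_e=r_ir_j$.

\begin{lemma}\label{lem:two}
For distinct pairs $e,e'$, we have $E(\delta_e\delta_{e'})\le3p^2$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:two}:} Write $e'=\{i,j\}$ with $j\notin e$, and reveal the locations of the $m\le3$ coordinates in $e\cup\{i\}$. This determines $\delta_e$. Coordinate $j$ then joins the bin of $i$ with probability $p$ in the variable-length scheme. In the fixed-length scheme the probability is at most $(b-1)/(D-m)\le mp$, because $m\le D-1$. $\hfill\qed$

\vspace{0.1in}

The second lemma says that binning preserves the off-diagonal part of any symmetric matrix in \emph{relative} error. It lets us estimate the weight even when the least squares problem is nearly degenerate.

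\begin{lemma}\label{lem:off}
Let $B$ be symmetric and $X=\|(SBS^\top)^\circ\|^2$. Then
\[
E(X)=(1-p)\|B^\circ\|^2,\qquad E\left(X-\|B^\circ\|^2\right)^2\le17p\,\|B^\circ\|^4 .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:off}:} The diagonal of $B$ does not affect $(SBS^\top)^\circ$, so assume $B=B^\circ$ and $\|B\|=1$. Put $\beta_i^2=\sum_jB_{ij}^2$. We have
\[
X=\sum_{h(i)=h(i')\ne h(j)=h(j')}B_{ij}B_{i'j'}\,r_ir_{i'}r_jr_{j'}=X_0+X_2+X_4,
\]
where $X_0$, $X_2$, $X_4$ collect the terms in which both, exactly one, or neither of $i=i'$ and $j=j'$ hold. Given $h$, they are homogeneous multilinear polynomials in the signs, of degrees 0, 2 and 4. Hence $X_2$ and $X_4$ are centered, and $X_0-1$, $X_2$, $X_4$ are orthogonal.

First, $1-X_0=\sum_{i\ne j}B_{ij}^2\delta_{ij}$ lies in $[0,1]$ and has mean $p$. This gives $E(X)=1-p$ and $E(1-X_0)^2\le p$. Next,
\[
X_2=4\sum_{i<i'}r_ir_{i'}\delta_{ii'}\sum_{j:\,h(j)\ne h(i)}B_{ij}B_{i'j},
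\]
and the inner sum is at most $\beta_i\beta_{i'}$ in absolute value. So $E(X_2^2)\le16p\sum_{i<i'}\beta_i^2\beta_{i'}^2\le8p$. Finally, given $h$, each monomial of $X_4$ comes from at most 8 ordered tuples $(i,i',j,j')$. By Cauchy--Schwarz, $E(X_4^2\mid h)\le8\sum_{i\ne i'}\delta_{ii'}\beta_i^2\beta_{i'}^2$, whose mean is at most $8p$. $\hfill\qed$

\subsection{The Normalized Estimator}

If coordinates $i$ and $j$ are merged with relative sign $\pm$ and all others are kept apart, the cosine becomes
\[
\rho_{ij}^\pm=\frac{\rho\pm(u_iv_j+u_jv_i)}{\sqrt{(1\pm2u_iu_j)(1\pm2v_iv_j)}},
\]
or 0 if the denominator vanishes. These single collisions determine the variance to first order, even when every bin holds many coordinates.

\begin{theorem}\label{thm:norm}
For both binning schemes, all $D,k$, and all unit vectors $u,v$, we have $|E(\hat\rho)-\rho|\le Cp$ and
\[
\left|\Var(\hat\rho)-pM\right|\le Cp^2,\qquad\text{where}\quad M=\frac12\sum_{i<j}\left[(\rho_{ij}^+-\rho)^2+(\rho_{ij}^--\rho)^2\right].
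\]
Moreover, with $\mu=\sum_i(u_i^4+v_i^4)$,
\[
\left|M-\left[(1-\rho^2)^2-2A\right]\right|\le C\mu^2 .
\]
\end{theorem}
\noindent\textbf{Proof of Theorem~\ref{thm:norm}:} See Appendix~\ref{app:norm}. $\hfill\qed$

\vspace{0.1in}

Thus \eqref{eq:LL} holds, with a uniform remainder, whenever $\mu=O(k^{-1/2})$. This threshold is sharp. Take $\alpha^2+\beta^2=1$ with $\rho=2\alpha\beta\in(0,1)$, and repeat a block of length two $n$ times:
\[
u=n^{-1/2}(\alpha,\beta,\dots,\alpha,\beta,0,\dots,0),\qquad v=n^{-1/2}(\beta,\alpha,\dots,\beta,\alpha,0,\dots,0).
\]
Then $A=0$ and $1/n\le\mu\le2/n$. Each of the $n^2$ pairs of an odd and an even coordinate of the support has $\rho_{ij}^\pm-\rho=\pm(1-\rho^2)/(n\pm\rho)$. Therefore
\[
M\ge(1-\rho^2)^2\,\frac{1+\rho^2/n^2}{(1-\rho^2/n^2)^2}\ge(1-\rho^2)^2\Big(1+\frac{3\rho^2}{n^2}\Big),
\]
and \eqref{eq:LL} fails when $n=o(\sqrt k)$ and $p>0$. For $n=1$, a collision sends $\hat\rho$ to $+1$ or $-1$ with equal probability, so the variance is exactly $p(1+\rho^2)-p^2\rho^2$. With $(\alpha,\beta)=(0.6,0.8)$, the coefficient of $p$ is $1.9216$, whereas \eqref{eq:LL} gives about $0.0061$.

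A different estimator on the same sketch cannot restore the formula.

\begin{proposition}\label{prop:one}
Let $T$ be any estimator computed from $S$, $Su$, $Sv$ and the norms of $u,v$, where $S$ is a binning matrix. For each $\rho\in[0,1]$, there is a pair of unit vectors with cosine $\rho$ or $-\rho$ on which $T$ has MSE at least $p\rho^2/2$.
\end{proposition}

\noindent\textbf{Proof of Proposition~\ref{prop:one}:} Let $u=(1,1,0,\dots,0)/\sqrt2$ and $\langle u,v\rangle=\rho$. With probability $p/2$ we have $Su=0$, and then $(u,v)$ and $(-u,v)$ give the same value of $T$. Since $(T-\rho)^2+(T+\rho)^2\ge2\rho^2$, the two MSEs sum to at least $p\rho^2$. $\hfill\qed$

\vspace{0.1in}

For $\rho>1/\sqrt2$, this lower bound exceeds both $p(1-\rho^2)^2$ and $p\,g(\rho)$.

\subsection{The Paired Estimator}

Here $p$ is still the collision probability for $k$ bins and $D$ coordinates, as in Section~\ref{sec:oporp}.

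\begin{theorem}\label{thm:main}
For both versions of Paired OPORP and all unit vectors $u,v$,
\[
E(\tilde\rho)=\rho,\qquad \Var(\tilde\rho)\le pV_*+C(1-\rho)^2p^2,
\]
where $V_*$, defined in \eqref{eq:Vstar}, satisfies
\[
V_*\le\min\left\{(1-\rho^2)^2-2A,\ \frac{(1-\rho^2)^2}{1+\rho^2}\right\}.
\]
\end{theorem}
\noindent\textbf{Proof of Theorem~\ref{thm:main}:} See Appendix~\ref{app:main}. $\hfill\qed$

\vspace{0.1in}

For $\rho\ge0$ we have $(1-\rho)^2\le g(\rho)$. With fixed-length bins, the theorem therefore gives
\[
\Var(\tilde\rho)\le\frac{D-k}{D-1}\,\frac1k\,\frac{(1-\rho^2)^2}{1+\rho^2}\Big(1+\frac Ck\Big)\qquad\text{for all $u,v$ with }\rho\ge0,
\]
however sparse the vectors are and however close $\rho$ is to 1. In the example above with $n=1$ and $(\alpha,\beta)=(0.6,0.8)$, the leading coefficient falls from $M=1.9216$ to $V_*=V(0)=0.0016$.

The pairing step is what preserves the factor $\frac{D-k}{D-1}$. Averaging two independent OPORP sketches with $k/2$ bins would give only $\frac{D-k/2}{D-1}$, which is 50\% larger when $k=D/2$.

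\subsection{The Lower Bound for Linear Sketches}

\begin{definition}
A \emph{linear sketch with $k$ rows and $L$ norms} is a random orthogonal decomposition $\mathbb{R}^D=E_0\oplus\dots\oplus E_L$ with $\dim E_0\le k$, drawn independently of the data. It stores the projection of $u$ onto $E_0$ and the norms of its projections onto $E_1,\dots,E_L$. An estimator is any measurable function of two such sketches and of randomness independent of the data, including the decomposition.
\end{definition}

The case $L=1$ covers every random $k\times D$ matrix, dense or sparse, together with the norm of the data. Paired OPORP with fixed-length bins is covered by $L=2$. There, $E_0$ is spanned by the rows of $S_1H_1$ and $S_2H_2$, and $E_l$ is the orthogonal complement of the row space of $S_lH_l$ in that of $H_l$.

\begin{theorem}\label{thm:lower}
Let $\mathcal I\subset(-1,1)$ be an interval of positive length and let $L\ge1$. There is a constant $C'$, depending only on $\mathcal I$ and $L$, with the following property. For $1\le k\le D/2$, every estimator $T$ based on a linear sketch with $k$ rows and $L$ norms satisfies
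\[
\sup_{\|u\|=\|v\|=1,\ \rho\in\mathcal I}\ \frac{E(T-\rho)^2}{g(\rho)}\ \ge\ \frac{D-k}{D-1}\,\frac1k\Big(1-\frac{C'}k\Big).
\]
\end{theorem}
\noindent\textbf{Proof of Theorem~\ref{thm:lower}:} See Appendix~\ref{app:lower}. $\hfill\qed$

\vspace{0.1in}

If $\mathcal I$ is compact, then $(1-\rho)^2/g(\rho)$ is bounded on $\mathcal I$. For fixed $L\ge2$ and even $k\le D/2$ dividing $D$, Theorems~\ref{thm:main} and~\ref{thm:lower} thus show that the minimax value of this ratio is $\frac{D-k}{D-1}\frac1k(1+O(1/k))$, with a constant depending only on $\mathcal I$ and $L$. Since $\mathcal I$ can be arbitrarily short, the function $g$ cannot be lowered on any range of cosines.

\section{Conclusion}

The normalized estimator of OPORP follows the formula \eqref{eq:LL} when the data have small fourth moments, and in general follows the single-collision formula of Theorem~\ref{thm:norm}. Sketching sums and differences, and exchanging the weights between the two halves, gives an unbiased estimator whose leading variance term is at most $\frac{D-k}{D-1}\frac1k\frac{(1-\rho^2)^2}{1+\rho^2}$ for all data. No linear sketch with a bounded number of stored norms has a smaller worst-case leading term. The results are theoretical. We have not optimized the constants in the remainders or measured performance at small $k$.

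\appendix

\section{Proof of Theorem~\ref{thm:norm}}\label{app:norm}

We may assume $p>0$. For $e=\{i,j\}$, put $W_e=(2u_iu_j,\ 2v_iv_j,\ u_iv_j+u_jv_i)\in[-1,1]^3$. With $z_i=u_i^2+v_i^2$, we have $\sum_iz_i=2$ and
\begin{align}\label{eq:W}
\|W_e\|^2\le4z_iz_j,\qquad\sum_e\|W_e\|^2\le8 .
\end{align}
Define
\[
\Delta=\left(\|x\|^2-1,\ \|y\|^2-1,\ \langle x,y\rangle-\rho\right)=\sum_e\delta_er_eW_e,\qquad
\Phi(t)=\frac{\rho+t_3}{\sqrt{(1+t_1)(1+t_2)}},
\]
with $\Phi=0$ where the denominator vanishes. Then $\hat\rho=\Phi(\Delta)$ and $\rho_e^\pm=\Phi(\pm W_e)$. Let $F=(\Phi-\rho)^2$. For any function $f$, write $\bar f(t)=\frac12(f(t)+f(-t))$, so that $M=\sum_e\bar F(W_e)$.

\paragraph{Taylor bounds.} Call $t$ \emph{attainable} if $1+t_1$, $1+t_2$ and $\rho+t_3$ are the squared norms and the inner product of two vectors. Then $|\Phi(t)|\le1$. Both $\Delta$ and $\pm W_e$ are attainable. On the box $\Omega=[-\frac78,\frac78]^2\times[-\frac98,\frac98]$, the derivatives of $\Phi$ up to order four are bounded uniformly in $\rho$. Write
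\[
\ell(t)=t_3-\frac\rho2(t_1+t_2),\qquad F=\ell^2+Q+G,
\]
where $\ell^2$ and $Q$ are the quadratic and cubic Taylor terms of $F$ at 0. On $\Omega$ we have $\|\nabla G(t)\|\le C\|t\|^3$ and $\|\nabla^2G(t)\|\le C\|t\|^2$. For every attainable $t$,
\begin{align}\label{eq:taylor}
|\Phi(t)-\rho|\le C\|t\|,\qquad|\Phi(t)-\rho-\ell(t)|\le C\|t\|^2,\qquad|G(t)|\le C\|t\|^4 .
\end{align}
Inside $\Omega$ this is Taylor's theorem. Outside, it follows from $|\Phi(t)|\le1$ and $\|t\|\ge7/8$.

Suppose the bin map has any distribution, independent of the signs, under which each pair collides with probability at most $3p$. Then $E(\Delta)=0$ and $E\|\Delta\|^2\le24p$, so \eqref{eq:taylor} gives
\begin{align}\label{eq:crude}
|E(\hat\rho)-\rho|\le Cp,\qquad E(\hat\rho-\rho)^2\le Cp .
\end{align}
By scale invariance, \eqref{eq:crude} holds for vectors of any length, and it is trivial if one of them is zero. It proves the bias bound. For the variance, it now suffices to show $EF(\Delta)=pM+O(p^2)$.

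Call $e=\{i,j\}$ \emph{heavy} if $\max\{2|u_iu_j|,2|v_iv_j|\}>3/4$, and \emph{light} otherwise. By \eqref{eq:W}, there are at most 14 heavy pairs. Let $\mathcal E$ be the event that no heavy pair collides. It depends only on $h$.

\paragraph{Light collisions.} Fix $h$ in $\mathcal E$. By orthonormality of the $r_e$,
\begin{align}\label{eq:quad}
E\left(\ell(\Delta)^2\mid h\right)=\sum_e\delta_e\,\ell(W_e)^2 .
\end{align}
The mean of $r_er_{e'}r_{e''}$ vanishes unless the three pairs form a triangle. By \eqref{eq:W},
\begin{align}\label{eq:cubic}
\left|E(Q(\Delta)\mid h)\right|\le C\sum_{i<j<m}\delta_{ij}\delta_{im}z_iz_jz_m .
\end{align}

For $G$, we expand around the largest collision. Let $e^*$ maximize $\|W_e\|$ among colliding pairs; if there are none, \eqref{eq:quartic} below is trivial. Put $X=r_{e^*}W_{e^*}$ and $Y=\Delta-X$. Then
\[
\left|G(X+Y)-G(X)-\langle\nabla G(X),Y\rangle\right|\le C\left(\|X\|^2\|Y\|^2+\|Y\|^4\right).
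\]
Indeed, if $\|Y\|\le1/8$, the segment from $X$ to $X+Y$ lies in $\Omega$ because $e^*$ is light, and the Hessian bound applies. Otherwise $\|X\|\le14\|Y\|$, and each term on the left is at most $C\|Y\|^4$.

The choice of $e^*$ depends only on $h$, and each other $r_e$ is centered and independent of $r_{e^*}$. So the gradient term has conditional mean zero, and $E(G(X)\mid h)=\bar G(W_{e^*})$. Let
\[
\tau=E(\|Y\|^2\mid h)=\sum_{e\ne e^*}\delta_e\|W_e\|^2 .
\]
Bonami's lemma \citep[Section 9.1]{odonnell2014} states that $E(f^4)\le81(Ef^2)^2$ for a polynomial $f$ of degree at most two in independent uniform signs. Applied to the three coordinates of $Y$, it gives $E(\|Y\|^4\mid h)\le C\tau^2$. By maximality, $\sum_{e\ne e^*}\delta_e\|W_e\|^4\le\|X\|^2\tau$. This has two consequences: $\sum_{e\ne e^*}\delta_e|\bar G(W_e)|\le C\|X\|^2\tau$, and
\[
\Theta:=\sum_{e\ne e'}\delta_e\delta_{e'}\|W_e\|^2\|W_{e'}\|^2=2\|X\|^2\tau+\tau^2-\sum_{e\ne e^*}\delta_e\|W_e\|^4\ge\|X\|^2\tau+\tau^2 .
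\]
We conclude that
\begin{align}\label{eq:quartic}
\Big|E(G(\Delta)\mid h)-\sum_e\delta_e\bar G(W_e)\Big|\le C\,\Theta .
\end{align}

By Lemma~\ref{lem:two} and \eqref{eq:W}, the right sides of \eqref{eq:cubic} and \eqref{eq:quartic} have mean $O(p^2)$. Since $\bar F=\ell^2+\bar G$, combining them with \eqref{eq:quad} gives
\begin{align}\label{eq:light}
E\left(F(\Delta)1_{\mathcal E}\right)=\sum_{e\text{ light}}\Pr(\delta_e=1,\ \mathcal E)\,\bar F(W_e)+O(p^2)=p\sum_{e\text{ light}}\bar F(W_e)+O(p^2).
\end{align}
The last step uses $\Pr(\delta_e=1,\ \mathcal E^c)\le42p^2$ for light $e$, and $\sum_e\bar F(W_e)\le C$, which follows from \eqref{eq:W} and \eqref{eq:taylor}.

\paragraph{Heavy collisions.} Fix a heavy pair $e=\{i,j\}$ and condition on $\delta_e=1$ and on $r_e=\pm1$. Then $x,y$ are sketches of the merged vectors in $\mathbb{R}^{D-1}$, in which coordinates $i,j$ are replaced by $u_i\pm u_j$ and $v_i\pm v_j$. The merged vectors have cosine $\rho_e^\pm$. Their signs are independent, uniform, and independent of the bins. Their collision probabilities are at most $3p$, by Lemma~\ref{lem:two}. Applying \eqref{eq:crude} to them and expanding $(\hat\rho-\rho)^2$ around $\rho_e^\pm$, we obtain
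\[
E\left(F(\Delta)\mid\delta_e=1,\ r_e=\pm1\right)=(\rho_e^\pm-\rho)^2+O(p).
\]
The probability that two different heavy pairs both collide is $O(p^2)$, and $F(\Delta)\le4$. Hence
\[
E\left(F(\Delta)1_{\mathcal E^c}\right)=\sum_{e\text{ heavy}}E\left(F(\Delta)\delta_e\right)+O(p^2)=p\sum_{e\text{ heavy}}\bar F(W_e)+O(p^2).
\]
Adding \eqref{eq:light} proves $EF(\Delta)=pM+O(p^2)$.

\paragraph{Comparison with \eqref{eq:LL}.} The number $-\ell(W_e)$ is the $(i,j)$ entry of $R(1-\rho)$. By \eqref{eq:twoweights}, $\sum_e\ell(W_e)^2=(1-\rho^2)^2-2A$. The difference between $M$ and this sum is $\sum_e\bar G(W_e)$. By \eqref{eq:W} and \eqref{eq:taylor}, it is at most $C(\sum_iz_i^2)^2\le C\mu^2$ in absolute value. $\hfill\qed$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $d=0$, then $\hat d_l=\hat w_l=0$ and $\tilde\rho=1$. Assume $d>0$.

\paragraph{Collision probabilities.} Let $p_0$ and $p_1$ be the collision probabilities of $H_l$ and $S_l$. In the fixed-length version, $H_l$ is a binning matrix with bins of length 2, and $S_lH_l$ is a binning matrix with bins of length $2b$. Indeed, given $S_l$, the first permutation makes the bin map uniform among those with equal bin lengths. Given $S_l$ and that permutation, the column signs are independent and uniform. We have $p_0=1/(D-1)$ and $p_1=(b-1)/(D/2-1)$, and $S_lH_l$ has collision probability $(2b-1)/(D-1)$.

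In the variable-length version, $p_0=0$ and $p_1=2p$, and Lemma~\ref{lem:off} holds trivially for $H_l=I$. In both versions, all these probabilities are at most $3p$, and
\begin{align}\label{eq:pp}
p_1(1-p_0)=2p .
\end{align}

\paragraph{The mean and an exact variance identity.} Let $H=(H_1,H_2)$ and $\xi_l=\hat d_l-\|H_l(u-v)\|^2$. Since $\sum_l\|H_l(u-v)\|^2=2d$, the definition \eqref{eq:est} becomes
\[
4(\rho-\tilde\rho)=(\xi_1-\hat w_2n_1)+(\xi_2-\hat w_1n_2).
\]
Given $H$, the triples $(\xi_1,n_1,\hat w_1)$ and $(\xi_2,n_2,\hat w_2)$ are independent, and $\xi_l,n_l$ have mean zero. Therefore $E(\tilde\rho)=\rho$. For the same reason, the product of the two brackets has conditional mean $c_1c_2$, where $c_l=E(n_l\hat w_l\mid H)$.

For a matrix $T$, write $\langle B,B'\rangle_T=\langle(TBT^\top)^\circ,(TB'T^\top)^\circ\rangle$, and let $\|B\|_T$ be the associated seminorm. Given $H$ and $S_2$, apply \eqref{eq:trace} to $S_1$ and $H_1(P-\hat w_2N)H_1^\top$. The first bracket then has conditional second moment $2p_1\|R(\hat w_2)\|_{H_1}^2$. The second bracket is treated in the same way. Thus
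\begin{align}\label{eq:exact}
16\Var(\tilde\rho)=2p_1\left(E\|R(\hat w_2)\|_{H_1}^2+E\|R(\hat w_1)\|_{H_2}^2\right)+2E(c_1c_2).
\end{align}

\paragraph{The distortion.} Let $\mathcal L$ be the span of $P^\circ$ and $N^\circ$. Let $\epsilon$ be the smallest number such that $|\hat d_l-d|\le\epsilon d$ for $l=1,2$, and
\[
\left|\langle B,B'\rangle_T-\langle B,B'\rangle\right|\le\epsilon\|B\|\|B'\|\qquad\text{for all }B,B'\in\mathcal L,\quad T\in\{H_1,H_2,S_1H_1,S_2H_2\}.
\]
The space $\mathcal L$ has dimension at most two. Apply Lemma~\ref{lem:off} to the members of an orthonormal basis and to their sum and difference. By polarization, each entry of the form $\langle\cdot,\cdot\rangle_T-\langle\cdot,\cdot\rangle$ in this basis has second moment $O(p)$. Also $E(\hat d_l-d)^2\le6pd^2$ by \eqref{eq:trace}. Hence
\begin{align}\label{eq:eps}
E(\epsilon^2)\le Cp .
\end{align}
We have $\|P^\circ\|\le d$ and $\|N^\circ\|\le2$, and $H_l$ has operator norm at most $\sqrt2$. So the following bounds always hold:
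\begin{align}\label{eq:always}
\|B\|_{H_l}\le2\|B\|,\qquad0\le\hat w_l\le2d(1+\epsilon),\qquad\|R(\hat w_l)\|\le5d(1+\epsilon).
\end{align}

\paragraph{The main terms.} Let $w_0\in[0,d]$ attain $V_*$. We claim that
\begin{align}\label{eq:claim1}
\|R(\hat w_2)\|_{H_1}^2\le\|R(w_0)\|_{H_1}^2+Cd^2\epsilon^2 .
\end{align}
For $\epsilon>1/2$ this follows from \eqref{eq:always}. Suppose $\epsilon\le1/2$, so that $w_0\le d\le2\hat d_2$. Put $B=R(\hat w_2)$ and $B'=R(w_0)-B$. The weight $\hat w_2$ minimizes $\|R(w)\|_{S_2H_2}$ over an interval that contains $w_0$, so $\langle B,B'\rangle_{S_2H_2}\ge0$. Using the definition of $\epsilon$ twice, we get $\langle B,B'\rangle_{H_1}\ge-2\epsilon\|B\|\|B'\|$. Therefore
\[
\|R(w_0)\|_{H_1}^2-\|B\|_{H_1}^2=2\langle B,B'\rangle_{H_1}+\|B'\|_{H_1}^2\ge-4\epsilon\|B\|\|B'\|+\tfrac12\|B'\|^2\ge-8\epsilon^2\|B\|^2 .
\]
With \eqref{eq:always}, this proves \eqref{eq:claim1}. Lemma~\ref{lem:off} and \eqref{eq:eps} now give
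\begin{align}\label{eq:mainterm}
E\|R(\hat w_2)\|_{H_1}^2\le2(1-p_0)V_*+Cd^2p .
\end{align}
The same bound holds with the indices exchanged.

\paragraph{The cross term.} Let $\sigma=\|N^\circ\|$. By \eqref{eq:trace} and \eqref{eq:always}, $E(n_l^2\mid H)\le8p_1\sigma^2$. If $\sigma=0$, then $c_l=0$. Otherwise, set $w_*=\langle P^\circ,N^\circ\rangle/\sigma^2$ and $\bar w=\clip(w_*;2d)$. We claim that
\begin{align}\label{eq:claim2}
\sigma|\hat w_l-\bar w|\le12d\epsilon .
\end{align}
For $\epsilon>1/2$ this holds because both weights lie in $[0,2d(1+\epsilon)]$ and $\sigma\le2$. Suppose $\epsilon\le1/2$. Let $T=S_lH_l$, and let $w'=\langle P^\circ,N^\circ\rangle_T/\|N^\circ\|_T^2$ be the ratio in \eqref{eq:what}. Since $\langle R(w_*),N^\circ\rangle=0$ and $\|R(w_*)\|\le d$,
\[
|w'-w_*|=\frac{|\langle R(w_*),N^\circ\rangle_T|}{\|N^\circ\|_T^2}\le\frac{\epsilon d\sigma}{\sigma^2/2}=\frac{2\epsilon d}\sigma .
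\]
Also $|\hat w_l-\bar w|\le|w'-w_*|+2|\hat d_l-d|$, and \eqref{eq:claim2} follows.

The number $\bar w$ is not random, so $c_l=E(n_l(\hat w_l-\bar w)\mid H)$. By Cauchy--Schwarz and \eqref{eq:claim2}, $c_l^2\le Cp_1d^2E(\epsilon^2\mid H)$. Hence $E|c_1c_2|\le Cd^2p^2$. Substituting this and \eqref{eq:mainterm} into \eqref{eq:exact}, and using \eqref{eq:pp}, we obtain
\[
\Var(\tilde\rho)\le\tfrac12p_1(1-p_0)V_*+Cd^2p^2=pV_*+Cd^2p^2 .
\]
Since $d=2(1-\rho)$, the theorem follows. $\hfill\qed$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix, constants may depend on $\mathcal I$ and $L$. By enlarging $C'$, we may assume that $k$ exceeds any such constant. We may clip $T$ to $[-1,1]$. We may also assume $\dim E_0=k$: after a direction is moved from some $E_l$ into $E_0$, the new sketch determines the old one. Let $\Lambda$ be the supremum in the theorem, which we may assume is finite.

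\paragraph{Random data.} Fix a compact interval $J$ of positive length in the interior of $\mathcal I$. Let $\pi$ be the squared-cosine density on $J$ that vanishes only at the endpoints. Then
\[
a(\theta)=\frac{(g\pi)'(\theta)}{(g\pi)(\theta)}
\]
has finite second moment under $\pi$. Draw $\theta$ from $\pi$. Given $\theta$, let $(\sU_i,\sV_i)$, $i\le D$, be independent pairs of standard normals with correlation $\theta$. The data are $u=\sU/\|\sU\|$ and $v=\sV/\|\sV\|$, so $\rho$ is now random. We write $E_\theta$ for expectation given $\theta$, abbreviate $g=g(\theta)$, and put $\bar g=E(g)>0$.

Let $\Gamma=(\|\sU\|^2/D-1,\ \|\sV\|^2/D-1,\ \langle\sU,\sV\rangle/D-\theta)$. Then $E_\theta\Gamma=0$ and $E_\theta\|\Gamma\|^4\le C/D^2$. By \eqref{eq:taylor}, with $\theta$ as the center,
\begin{align}\label{eq:rhoexp}
|\rho-\theta|\le C\|\Gamma\|,\qquad\rho=\theta+\Gamma_3-\frac\theta2(\Gamma_1+\Gamma_2)+O(\|\Gamma\|^2).
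\end{align}
It follows that $E_\theta(\rho)=\theta+O(1/D)$ and $E_\theta\,g(\rho)=g+O(1/D)$. By Markov's inequality for the fourth moment, $\Pr(\rho\notin\mathcal I)\le C/D^2$. Hence
\begin{align}\label{eq:bayesup}
E(T-\rho)^2\le\Lambda\,(\bar g+C/D)+C/D^2 .
\end{align}

To bound the left side from below, fix the decomposition and all other randomness of the estimator. By rotation invariance, we may take $E_0,\dots,E_L$ to be blocks of coordinates. Let $\mathcal Y$ consist of the $k$ pairs $(\sU_i,\sV_i)$ in block 0 and the norms of $\sU$ and $\sV$ on every other block. Then $\mathcal Y$ determines $\|\sU\|$, $\|\sV\|$, and thus $T$.

The score of one pair, that is, the derivative of its log density in $\theta$, is
\[
s_i=\frac{(1+\theta^2)(\sU_i\sV_i-\theta)-\theta(\sU_i^2+\sV_i^2-2)}{(1-\theta^2)^2}.
\]
Gaussian moments give $E_\theta(s_i)=0$, $E_\theta(s_i^2)=1/g$ and $E_\theta\big(s_i(\sU_i^2+\sV_i^2)\big)=0$. Let $\Sigma_l$ be the sum of the $s_i$ over block $l$, and put
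\[
\Sigma'=\Sigma_1+\dots+\Sigma_L,\qquad Z=E_\theta(\Sigma'\mid\mathcal Y).
\]

\paragraph{The stored norms carry bounded information.} We claim that, uniformly in $\theta\in J$ and in the block sizes,
\begin{align}\label{eq:Z}
E_\theta(Z^2)\le C,\qquad|E_\theta(\rho Z)|\le C/D .
\end{align}
Consider a block $l\ge1$ of size $m\ge1$. On this block, let the squared norms of $\sU$ and $\sV$ be $m+\alpha_1$ and $m+\alpha_2$, and let their inner product be $t=m\theta+\alpha_3$. Put $q=(m+\alpha_1)(m+\alpha_2)$ and $\beta=\theta/(1-\theta^2)$.

For $m\ge2$, the density of $t$ given $\theta$ and $\mathcal Y$ is proportional to $(q-t^2)^{(m-3)/2}e^{\beta t}$ on $t^2<q$. Integrating the derivative of $(q-t^2)^{(m-1)/2}e^{\beta t}$ over this range gives
\[
E_\theta\left(\beta(q-t^2)-(m-1)t\ \middle|\ \mathcal Y\right)=0 .
\]
This also holds for $m=1$, where $q=t^2$. Expanding the expression inside,
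\[
\beta(q-t^2)-(m-1)t=-m(1-\theta^2)\Sigma_l+\beta(\alpha_1\alpha_2-\alpha_3^2)+t .
\]
Therefore
\[
E_\theta(\Sigma_l\mid\mathcal Y)=\frac{E_\theta\left(\beta(\alpha_1\alpha_2-\alpha_3^2)+t\mid\mathcal Y\right)}{m(1-\theta^2)} .
\]
Since $E_\theta(\alpha_j^4)\le Cm^2$ and $E_\theta(t^2)\le Cm^2$, the right side has bounded second moment. Summing over $l$ proves the first part of \eqref{eq:Z}.

For the second part, rewrite \eqref{eq:rhoexp} as
\[
\rho=\theta+\frac gD(\Sigma_0+\Sigma')+\Big(\frac\theta{1+\theta^2}-\frac\theta2\Big)(\Gamma_1+\Gamma_2)+O(\|\Gamma\|^2).
\]
Given $\theta$, the variable $Z$ is centered and independent of $\Sigma_0$, and $E_\theta(Z\Sigma')=E_\theta(Z^2)\le C$. Since $\Gamma_1+\Gamma_2$ is a function of $\mathcal Y$,
\[
E_\theta\big(Z(\Gamma_1+\Gamma_2)\big)=E_\theta\big(\Sigma'(\Gamma_1+\Gamma_2)\big)=0 .
\]
The remainder contributes $O(1/D)$ by Cauchy--Schwarz. This proves \eqref{eq:Z}.

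\paragraph{A variable orthogonal to every estimator.} Let $\gamma=\frac1k+\frac1{D-k}$, which lies in $[1/k,2/k]$. Define
\[
K=\frac{\Sigma'-Z}{D-k}-\frac{\Sigma_0+Z+a}k=K_0-\gamma Z-\frac ak,\qquad\text{where}\quad K_0=\frac{\Sigma'}{D-k}-\frac{\Sigma_0}k .
\]
Because $T$ is a bounded function of $\mathcal Y$,
\[
E_\theta\big(T(\Sigma'-Z)\big)=0,\qquad\frac{d}{d\theta}E_\theta(T)=E_\theta\big(T(\Sigma_0+\Sigma')\big)=E_\theta\big(T(\Sigma_0+Z)\big).
\]
Multiply the second identity by $g\pi$ and integrate by parts over $J$. This gives $E\big(gT(\Sigma_0+Z+a)\big)=0$, and hence $E(gKT)=0$.

The cosine $\rho$ is symmetric in the $D$ coordinates, so $E_\theta(\rho s_i)$ does not depend on $i$. Thus $E_\theta(\rho K_0)=0$. Also,
\[
-E(ga\rho)=-\int_J(g\pi)'(\theta)\,\big(\theta+O(1/D)\big)\,d\theta=\bar g+O(1/D).
\]
Together with \eqref{eq:Z}, these identities give
\begin{align}\label{eq:num}
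E\big(gK(\rho-T)\big)=\frac{\bar g+O(1/D)}k .
\end{align}
Given $\theta$, both $K_0$ and $Z$ are centered, $E_\theta(K_0^2)=\gamma/g$, and $E_\theta(K_0Z)=E_\theta(Z^2)/(D-k)\ge0$. Therefore
\begin{align}\label{eq:den}
E(g^2K^2)\le\gamma\bar g+C/k^2 .
\end{align}
By Cauchy--Schwarz, \eqref{eq:num} and \eqref{eq:den} imply
\[
E(T-\rho)^2\ge\frac{\bar g}{\gamma k^2}\Big(1-\frac Ck\Big)=\bar g\,\frac{D-k}{Dk}\Big(1-\frac Ck\Big).
\]
This bound is uniform in the randomness that we fixed, so it holds after averaging over it. Compare it with \eqref{eq:bayesup}. Since $D\ge2k$, the terms $C/D$ and $C/D^2$ there, and the replacement of $D$ by $D-1$, each cost a factor $1+O(1/k)$. We conclude that $\Lambda\ge\frac{D-k}{D-1}\frac1k(1-C'/k)$. $\hfill\qed$

\end{document}
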